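# Waiting Periods in Resampling MCMC: Limits to the Gain from Running Tempered Chains in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resampling Markov chain Monte Carlo (MCMC), each of $m$ chains draws from the history of the previous chain. The chains can run on $m$ processors, each starting after a waiting period, and Tan (2015) asked how these periods should be chosen. We show that no choice gains much. Suppose that the density ratios are bounded above and below, the limiting kernels are uniformly ergodic, and each chain runs for a nonvanishing fraction of the running time $T$. As $T\to\infty$, every deterministic schedule has mean squared error at least $4/9$ of that of the best static schedule on one processor. This holds for every bounded integrand, under importance, independence Metropolis, or equi-energy resampling. The bound is nearly sharp: in an example with $m\to\infty$, equal waiting periods give a speedup of about $2.198$, against the ceiling of $2.25$. For importance resampling with one processor per distribution, we then allow arbitrary state-independent reservoirs. Over a class of stable problems, the minimax mean squared error of unweighted algorithms is of order $\min(1,\,m/T+m^4/T^2)$. A weighted algorithm with waiting periods on many scales attains $O(m/T)$ on this class once $T$ exceeds a multiple of $m\log^2m$.

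**Key words and phrases.** Dickman function; Equi-energy sampling; Importance resampling; Lower bound; Markov chain Monte Carlo; Parallel computing; Sequential Monte Carlo.

## 1 Introduction

Many Monte Carlo algorithms reach a difficult distribution $P_m$ through a sequence $P_1,\ldots,P_m$, feeding the chain for $P_j$ with observations from the chain for $P_{j-1}$. Examples are resample-move (Gilks & Berzuini 2001), equi-energy sampling (Kou et al. 2006), and importance resampling MCMC (Atchadé 2009). Tan (2015) placed them in a common framework, called resampling MCMC.

There are three standard ways of timing the chains. A static algorithm finishes one chain before starting the next. A dynamic algorithm runs all chains together, so that each resamples from an incomplete history. A semi-dynamic algorithm, as in Kou et al. (2006), gives each chain a head start over the next. Tan (2015, Remark 5) described the last as a compromise between statistical efficiency and parallel speed, and left the choice of the waiting period open.

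Existing theory concerns the two extremes. Atchadé (2010) and Fort et al. (2014) identified the additional variance caused by resampling from a growing history. For a class of dynamic algorithms, Bercu et al. (2012) showed that noise arising $d$ levels before the target enters the variance with the coefficient $\binom{2d}{d}$. This is the closest earlier result. Finke et al. (2020) gave limit theorems for static algorithms, and Le Fay et al. (2026) bounded the total number of Markov moves required by sequential Monte Carlo (SMC) samplers. We know of no earlier lower bound that holds over all waiting periods or over all reservoirs.

In this article, we give such bounds. Section 2 shows that, under regularity conditions, the asymptotic speedup from waiting periods is at most $9/4$, whatever the number of chains. In an example with many chains, three processors already attain 95% of this ceiling. Section 3 turns to finite running times and, for importance resampling, determines up to constants how much can be gained by redesigning the reservoirs. It then constructs a weighted algorithm that does better. The longer proofs are in the Appendix.

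## 2 Semi-dynamic resampling MCMC

### 2.1 A general schedule

Let $\Psi_j$ be a Markov kernel leaving $P_j$ invariant, and let $r_j=dP_j/dP_{j-1}$. Write $\mu(f)=\int f\,d\mu$. For $j\ge2$ and a reservoir with empirical distribution $\mu$, one iteration of chain $j$ has the kernel

$$K_{j,\mu}=\{(1-\alpha_j)I+\alpha_jM_{j,\mu}\}\Psi_j,\qquad 0<\alpha_j\le1 .$$

For importance resampling, $M_{j,\mu}f=\mu(r_jf)/\mu(r_j)$. For equi-energy sampling, the sample space is partitioned into finitely many rings, and

$$M_{j,\mu}f(x)=f(x)+\int\min\Big\{1,\frac{r_j(y)}{r_j(x)}\Big\}\{f(y)-f(x)\}\,\mu\{dy\mid D(x)\},$$

where $D(x)$ is the ring containing $x$. The integral is taken as 0 if $\mu\{D(x)\}=0$. Independence Metropolis resampling is the case of one ring. Each iteration takes one unit of time on one processor.

**Definition 1.** A schedule with running time $T$ consists of nonrandom positive integers $w_2,\ldots,w_m$ (waiting periods) and $n_1,\ldots,n_m$ (lengths) such that $s_j+n_j\le T$ for all $j$, where $s_1=0$ and $s_j=w_2+\cdots+w_j$.

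The observation $x_{ji}$ is produced at time $s_j+i$. The number of observations then available from chain $j-1$ is

$$R_j(i)=\min(n_{j-1},\,i+w_j-1).$$

Let $\mu_{j,t}$ be the empirical distribution of $x_{j1},\ldots,x_{jt}$.

**Semi-dynamic resampling MCMC:**

1. Generate $x_{11},\ldots,x_{1n_1}$ as a Markov chain with kernel $\Psi_1$.
2. For $j=2,\ldots,m$ and $i=1,\ldots,n_j$, draw $x_{ji}$ from $K_{j,\mu}(x_{j,i-1},\cdot)$ with $\mu=\mu_{j-1,R_j(i)}$.
3. Estimate $P_m(g)$ by $\bar g=\mu_{m,n_m}(g)$.

The initial value $x_{j0}$ may be random and may depend on the earlier chains, so burn-in is allowed at no charge. The dynamic algorithm has $w_j=1$. The static algorithm has $w_j=n_{j-1}$ and needs only one processor.

Put $K_1=\Psi_1$ and $K_j=K_{j,P_{j-1}}$ for $j\ge2$. Each $K_j$ leaves $P_j$ invariant.

**Condition A.** Each $r_j$ is bounded away from 0 and $\infty$, each ring has positive probability, and each $K_j$ is uniformly ergodic.

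For importance and independence Metropolis resampling, the bounds on $r_j$ imply Doeblin's condition for $K_j$ when $j\ge2$. No mixing of $\Psi_2,\ldots,\Psi_m$ is then required.

### 2.2 Mean squared error

The mean squared error (MSE) separates into quantities depending only on the problem and quantities depending only on the schedule.

For the first kind, fix a bounded $g$ and put $f_m=g-P_m(g)$. For $j=m,\ldots,1$, define

$$u_j=\sum_{t\ge0}K_j^tf_j,\qquad v_j=P_j\{u_j^2-(K_ju_j)^2\}\ge0,$$

where, for $j\ge2$, $f_{j-1}(y)$ is the derivative of $\mu\mapsto P_j(K_{j,\mu}u_j)$ at $P_{j-1}$ in the direction $\delta_y-P_{j-1}$. For importance resampling, $f_{j-1}=\alpha_jr_j\Psi_ju_j$.

For the second kind, let $I_m$ be uniform on $\{1,\ldots,n_m\}$ and, given $I_j$, let $I_{j-1}$ be uniform on $\{1,\ldots,R_j(I_j)\}$. Define

$$a_{ji}=\Pr(I_j=i),\qquad N_j=\Big(\sum_ia_{ji}^2\Big)^{-1}.$$

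We call $N_j$ the effective length of chain $j$. If $R$ and $R'$ are independent copies of $R_j(I_j)$, then

$$1/N_{j-1}=E\{1/\max(R,R')\},\tag{1}$$

because both sides equal the probability that two independent copies of $I_{j-1}$ coincide.

**Proposition 1.** Assume Condition A, and fix $m$, a bounded $g$, and $\eta\in(0,1]$. As $T\to\infty$, uniformly over initial values and over schedules with $\min_jn_j\ge\eta T$,

$$E(\bar g)=P_m(g)+O(T^{-3/4}),\qquad \mathrm{MSE}(\bar g)=\sum_{j=1}^m\frac{v_j}{N_j}+O(T^{-5/4}).$$

A static schedule has $N_j=n_j$ and $\sum_jn_j\le T$. The infimum of $\lim T\cdot\mathrm{MSE}$ over static allocations is therefore

$$V^*=\Big(\sum_{j=1}^m\sqrt{v_j}\Big)^2 .$$

When $V^*>0$, we call $V^*/(T\cdot\mathrm{MSE})$ the speedup of a schedule.

### 2.3 A ceiling on the speedup

The $m$ processors can produce nearly $mT$ observations, but their total effective number is much smaller.

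**Proposition 2.** Every schedule satisfies $\sum_{j=1}^mN_j\le 9T/4$. Consequently, under the assumptions of Proposition 1 and uniformly over the same schedules,

$$T\cdot\mathrm{MSE}(\bar g)\ \ge\ \tfrac49V^*-O(T^{-1/4}).$$

The proof uses a classical inequality of the type studied by Carlson (1934).

**Lemma 1.** For finitely many nonnegative numbers $c_1,c_2,\ldots$,

$$\Big(\sum_ic_i\Big)^3\le\frac94\Big(\sum_ic_i^2\Big)\Big(\sum_iic_i\Big).$$

*Proof.* By homogeneity, take $\sum_ic_i=1$, and put $e=\sum_iic_i$. Then $2e=\sum_i(3e-i)c_i\le\sum_i(3e-i)_+c_i$. Also $\sum_{i\ge1}(3e-i)_+^2\le\int_0^{3e}(3e-x)^2dx=9e^3$. The Cauchy–Schwarz inequality gives $4e^2\le9e^3\sum_ic_i^2$. ∎

*Proof of Proposition 2.* Let $e_j=E(I_j)$. Then $2e_m=n_m+1$ and

$$2e_{j-1}=E\{R_j(I_j)\}+1\le e_j+w_j\qquad(j=2,\ldots,m).$$

Adding these relations gives $\sum_je_j\le s_m+n_m+1-e_1\le T$. By Lemma 1, $N_j\le9e_j/4$, which proves the first claim. The second follows from Proposition 1 and the Cauchy–Schwarz inequality $\sum_jv_j/N_j\ge V^*/\sum_jN_j$. ∎

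The proof shows where the parallel effort is lost. An observation drawn uniformly from a history of length $R$ is, on average, at least $R/2$ time units old. Along a line of ancestors these ages add up, and their total cannot exceed $T$.

### 2.4 Equal waiting periods

For $p\in\{1,2,\ldots,\infty\}$, consider the schedule

$$w_j=w,\qquad n_j=w\min(p,\,m-j+1),\qquad T=mw.\tag{2}$$

At most $p$ chains are active at a time. For $p=\infty$, all chains run to the end.

Let $\rho$ be the Dickman function, the continuous function with $\rho=1$ on $[0,1]$ and $x\rho'(x)=-\rho(x-1)$ for $x>1$. It is positive, satisfies $x\rho(x)=\int_{x-1}^x\rho$ for $x\ge1$, and has integral $e^\gamma$, where $\gamma$ is Euler's constant (Tenenbaum 1995, Chapter III.5). Put

$$\kappa_p=\Big(\int_0^p\rho\Big)^2\Big/\int_0^p\rho^2 .$$

**Proposition 3.** Under (2), $w/N_{m-d}$ converges as $w\to\infty$ to a limit $c_d$ depending only on $d$ and $p$, and $c_d\to1/\kappa_p$ as $d\to\infty$. Suppose further that, for each $m$, Condition A holds, $v_2=\cdots=v_{m-1}>0$, and $(v_1+v_m)/v_2$ is bounded in $m$. Then the speedup tends to $\kappa_p$ as $w\to\infty$ and then $m\to\infty$.

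**Table 1: Limiting speedup with equal waiting periods (numerical values)**

| Processors $p$ | 1 | 2 | 3 | $\infty$ | Ceiling |
|---|---|---|---|---|---|
| Speedup | 1 | 1.839 | 2.146 | 2.198 | 2.25 |

The condition on $v_j$ holds in the simplest model of locally fast mixing. Let $x=(\sigma,y)$, where the mode label $\sigma=\pm1$ is uniform and independent of $y$ under each $P_j$. Let $\Psi_1$ redraw both coordinates, and let $\Psi_j$ redraw only $y$ for $j\ge2$. Take $g=\sigma$ and importance resampling with $\alpha_j=\alpha$. Suppose that the ratios $r_j$ satisfy Condition A and have a common variance $\chi^2$ under $P_{j-1}$, as for a ladder with constant effective sample size.

If $j\ge2$ and $f_j=\sigma\psi(y)$ with $P_j(\psi)=1$, then

$$u_j=\sigma(\psi-1+\alpha^{-1}),\qquad f_{j-1}=\sigma r_j,\qquad v_j=\mathrm{var}_{P_j}(\psi)+\frac{2-\alpha}{\alpha}.$$

Hence $v_j=\chi^2+(2-\alpha)/\alpha$ for $1<j<m$, whereas $v_m=(2-\alpha)/\alpha$ and $v_1=1+\chi^2$. Proposition 3 applies, so the constant $9/4$ cannot be replaced by any number below $\kappa_\infty$.

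### 2.5 Comparisons

**Remark 1.** The results give a rule for the waiting periods that is asymptotically within a factor $9/4$ of optimal. Suppose that all $v_j>0$. Divide $T$ among $w_2,\ldots,w_m,n_m$ in proportion to $\sqrt{v_1},\ldots,\sqrt{v_m}$, and take any admissible $n_j\ge w_{j+1}$. By (1), $N_j\ge w_{j+1}$, and so $T\cdot\mathrm{MSE}\le V^*+o(1)$.

**Remark 2.** The same $m$ processors could run $m$ independent static algorithms. The bias in Proposition 1 is negligible, so their average has asymptotic MSE arbitrarily close to $V^*/(mT)$. Every schedule covered by Proposition 2 is worse than this by a factor of at least $4m/9$.

## 3 Other reservoirs

### 3.1 Setup

The ceiling arises because old observations stay in the reservoir. We now allow sliding windows, discounting, pauses, and any other rule that does not look at the simulated states. We restrict attention to importance resampling, and we no longer take $T$ large relative to $m$.

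Put $Q_jf=r_j\Psi_jf$, and fix $\Lambda\ge3$. Call a problem *stable* if $\Psi_1$ draws exactly from $P_1$, all $r_j$ are positive, and

$$Q_{j+1}\cdots Q_J1\le\Lambda\qquad(1\le j<J\le m).\tag{3}$$

Bounds of this kind are standard for multimodal SMC (e.g., Schweizer 2012). For example, suppose that $\Psi_2,\ldots,\Psi_m$ sample exactly within the cells of a fixed partition. On a cell $B$, the left side of (3) is then $r_{j+1}P_J(B)/P_{j+1}(B)$.

**Definition 2.** An unweighted design with running time $T$ specifies the following.

- For each $j$, integer times $1\le t_{j1}<\cdots<t_{jn_j}\le T$ at which $x_{j1},\ldots,x_{jn_j}$ are produced.
- For each $j\ge2$, a division of these observations into consecutive subchains.
- For each subchain $s$, a probability vector $(\pi_{sk})_k$ on the observations $x_{j-1,k}$ produced before the first observation of $s$.
- A probability vector $(a_{mi})_i$, which defines the estimator $\sum_ia_{mi}g(x_{mi})$.

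The first sample consists of independent draws from $P_1$. Given the earlier samples, the subchains for $P_j$ are independent. Subchain $s$ selects $x_{j-1,k}$ with probability proportional to $\pi_{sk}r_j(x_{j-1,k})$, and obtains its observations from this value by successive moves with $\Psi_j$. A design may be drawn at random in advance, but it does not depend on the problem.

A *one-processor design* has all times $t_{ji}$ distinct. A *history design* has every $\pi_s$ uniform on an initial segment of the previous sample. Tan's generalized resample-move is a history design. So are static, dynamic, and semi-dynamic importance resampling MCMC, when each chain opens with a resampling step.

The minimax risk of a class of designs is the infimum, over the class, of the supremum of the MSE over stable problems and $|g|\le1$.

### 3.2 Unweighted algorithms

**Proposition 4.** Let $T\ge m\ge2$. Up to factors depending only on $\Lambda$, the minimax risk is

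(i) $\min(1,\,m^2/T)$ for one-processor designs, and also for history designs;

(ii) $\min(1,\,m/T+m^4/T^2)$ for all unweighted designs.

The lower bounds hold already on a sample space of three points.

Part (i) is a finite-time counterpart of Proposition 2. Part (ii) describes the price of forgetting. Ages still add up along a line of ancestors, so a typical reservoir has effective size $O(T/m)$. Normalizing the importance weights within such a reservoir causes a bias of order $m/T$, and these biases can accumulate over the $m$ levels. The rate in (ii) is attained by averaging $m$ independent runs, so no unweighted design improves on this by more than a constant factor.

### 3.3 A weighted algorithm

The bias can be avoided by carrying weights between levels. The following is an instance of the $\alpha$SMC algorithm of Whiteley et al. (2016). Let $b_2,\ldots,b_m$ be divisors of $n$.

**Blockwise weighted resample-move:**

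1. Draw $x_{11},\ldots,x_{1n}$ independently from $P_1$, and set $W_{1i}=1$.
2. For $j=2,\ldots,m$, divide $\{1,\ldots,n\}$ into consecutive blocks of size $b_j$. For each $i$, with block $B$, set
$$W_{ji}=b_j^{-1}\sum_{k\in B}W_{j-1,k}\,r_j(x_{j-1,k}).$$
Independently over $i$, select $k\in B$ with probability proportional to the $k$th summand, and draw $x_{ji}$ from $\Psi_j(x_{j-1,k},\cdot)$.
3. Estimate $P_m(g)$ by $\hat g=\sum_iW_{mi}g(x_{mi})/\sum_iW_{mi}$.

The normalizing constants in $r_j$ cancel. The block containing $i$ ends by index $i+b_j-1$, so the algorithm runs on one processor per distribution with waiting periods $w_j=b_j$. Its running time is $n+\sum_jb_j$.

We make most waiting periods short and a few long. Let $2^{\nu(j)}$ be the largest power of 2 dividing $j$, and put

$$b_j=b\,2^{\nu(j)},\qquad b=\lceil4\Lambda^2(1+\log m)\rceil.\tag{4}$$

Interaction on a hierarchy of scales also underlies the butterfly resampling of Heine et al. (2020). Here the hierarchy is spread over the ladder in order to shorten the total wait.

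**Proposition 5.** Let $m\ge2$ and $T\ge2bm(2+\log_2m)$. With (4), $n$ can be chosen so that the running time is at most $T$ and

$$\mathrm{MSE}(\hat g)\le16\Lambda^2m/T$$

for every stable problem and every $|g|\le1$.

**Table 2: Running time for worst-case root MSE $\varepsilon$ over stable problems, for $\varepsilon$ below a constant depending on $\Lambda$**

| Algorithms | Order of running time |
|---|---|
| One-processor designs | $m^2/\varepsilon^2$ |
| History designs, $m$ processors | $m^2/\varepsilon^2$ |
| All unweighted designs, $m$ processors | $m^2/\varepsilon+m/\varepsilon^2$ |
| Weighted algorithm with (4), $m$ processors | at most $m\log^2m+m/\varepsilon^2$ |

## 4 Summary

Under Condition A, and with chain lengths proportional to the running time, waiting periods give an asymptotic speedup of at most $9/4$. For importance resampling on stable problems, redesigning the reservoirs gives a worst-case speedup of order $\min(m,1/\varepsilon)$ at accuracy $\varepsilon$, and no more. Carrying weights gives a speedup of order at least $\min\{m,\ m/(\varepsilon^2\log^2m)\}$ over unweighted one-processor designs.

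The lower bounds concern one processor per distribution. They do not restrict the division of a single sample among processors, as is possible for generalized resample-move.

Three questions remain open. The best constant in Proposition 2 lies between $\kappa_\infty$ and $9/4$, and we have not determined it. We have not extended Proposition 4 to Metropolis resampling or to reservoirs that depend on the simulated states. Finally, we do not know whether the factor $\log^2m$ in Proposition 5 is necessary.

## Appendix: Technical details

### A.1 Proof of Proposition 1

We use the Poisson-equation method, as in Atchadé (2010), Bercu et al. (2012), and Fort et al. (2014), with estimates that are uniform in the schedule. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $C$ may depend on the problem, $\eta$, and $q$, but not on $T$, the schedule, or the initial values.

No chain is affected by later chains, so we may reveal the chains one after another. Martingale differences refer to this order. Since $i\le T$ and $n_{j-1}\ge\eta T$, we always have $R_j(i)\ge\eta i$.

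*Step 1: linearization.* Fix $j\ge2$ and a bounded function $u$, and write $P=P_{j-1}$. For each of the three algorithms there is a representation

$$(K_{j,\mu}-K_j)u(x)=\int A_z(x)\{\theta_z(\mu)-\theta_z(P)\}\,\lambda(dz),\qquad\theta_z(\mu)=\frac{\mu(\omega_zB_z)}{\mu(\omega_z)},\tag{5}$$

with $0/0=0$. Here $\lambda$ is a finite measure, $\omega_z\ge0$, and $P(\omega_z)=1$. The functions $A_z,B_z,\omega_z$ have a common bound that depends on $u$ only through $\sup|u|$.

For importance resampling, (5) has a single term, with $A=\alpha_j$, $B=\Psi_ju$, and $\omega=r_j$. For the other algorithms, use

$$\min\Big\{1,\frac{r_j(y)}{r_j(x)}\Big\}=\int_0^{\sup r_j}\frac{1\{r_j(x)>c\}}{r_j(x)}\,1\{r_j(y)>c\}\,dc .$$

Each ring $D$ and each $c$ then contribute two terms, with $\omega=1_D/P(D)$. Writing $A^0=\alpha_j1_D1\{r_j>c\}/r_j$, these are $(A,B)=(A^0,\ 1\{r_j>c\}\Psi_ju)$ and $(A,B)=(-A^0\Psi_ju,\ 1\{r_j>c\})$.

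Put $\phi_z=\omega_z\{B_z-\theta_z(P)\}$, so that $P(\phi_z)=0$. Even when $\mu(\omega_z)=0$,

$$\theta_z(\mu)-\theta_z(P)=\mu(\phi_z)+\{\theta_z(\mu)-\theta_z(P)\}\{1-\mu(\omega_z)\}.\tag{6}$$

Taking $u=u_j$ shows that $f_{j-1}=\int P_j(A_z)\phi_z\,\lambda(dz)$. By induction and uniform ergodicity, each $f_j$ is bounded with $P_j(f_j)=0$, and each $u_j$ is bounded.

*Step 2: moments.* We claim that, for all $q\ge2$, $|f|\le1$, and $0\le s<t\le n_j$,

$$\Big\|\sum_{i=s+1}^t\{f(x_{ji})-P_j(f)\}\Big\|_q\le C\sqrt{t-s}.\tag{7}$$

Let $u=\sum_{k\ge0}K_j^k\{f-P_j(f)\}$, so that $u-K_ju=f-P_j(f)$. Write $K_{ji}$ for the kernel that generates $x_{ji}$, and put $\xi_{ji}=u(x_{ji})-K_{ji}u(x_{j,i-1})$. The sum in (7) equals

$$\sum_{i=s+1}^t\xi_{ji}+\sum_{i=s+1}^t(K_{ji}-K_j)u(x_{j,i-1})+K_ju(x_{js})-K_ju(x_{jt}).\tag{8}$$

The $\xi_{ji}$ are bounded martingale differences, so Burkholder's inequality bounds the norm of the first sum by $C\sqrt{t-s}$. The second sum vanishes for $j=1$.

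For $j\ge2$, assume (7) at level $j-1$ for all $q$, and let $\mu=\mu_{j-1,R_j(i)}$. Identity (6) and the boundedness of $\theta_z$ give the first bound below. Identity (6) and Hölder's inequality then give the second:

$$\|\theta_z(\mu)-\theta_z(P)\|_q\le Ci^{-1/2},\qquad\|\theta_z(\mu)-\theta_z(P)-\mu(\phi_z)\|_q\le Ci^{-1}.\tag{9}$$

By (5) and Minkowski's inequality,

$$\big\|\sup_x|(K_{ji}-K_j)u(x)|\big\|_q\le Ci^{-1/2}.\tag{10}$$

Since $\sum_{i=s+1}^ti^{-1/2}\le2\sqrt{t-s}$, (7) follows by induction.

*Step 3: expansion.* From now on, take $f=f_j$ and $u=u_j$. For $j\ge2$, put $L_i=\mu_{j-1,R_j(i)}(\phi_z)$. We show that

$$\Big\|\sum_{i\le t}\{A_z(x_{j,i-1})-P_j(A_z)\}L_i\Big\|_2\le Ct^{1/4}.\tag{11}$$

Split the sum into blocks $k^2\le i<(k+1)^2$. For $i$ in the $k$th block, let $R=R_j(k^2)$ and $R'=R_j(i)$. Then $R\ge\eta k^2$, $0\le R'-R\le2k$, and

$$L_i-L_{k^2}=\frac1{R'}\sum_{R<l\le R'}\phi_z(x_{j-1,l})-\frac{R'-R}{R'}L_{k^2}.$$

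By (7), $\|L_{k^2}\|_4\le C/k$ and $\|L_i-L_{k^2}\|_4\le Ck^{-3/2}$. Replacing $L_i$ by $L_{k^2}$ throughout the block therefore costs at most $Ck^{-1/2}$ in $L^2$. After the replacement, (7) and Hölder's inequality bound the block sum by $C\sqrt k/k$. Summing over $k\le\sqrt t$ proves (11).

Combining (5), (8), (9), and (11) gives

$$\mu_{j,t}(f_j)=\frac1t\sum_{i\le t}\xi_{ji}+\frac1t\sum_{i\le t}\mu_{j-1,R_j(i)}(f_{j-1})+\epsilon_{jt},\qquad\|\epsilon_{jt}\|_2\le Ct^{-3/4},$$

where the second sum is absent for $j=1$. Iterate this identity, using $t^{-1}\sum_{i\le t}R_j(i)^{-3/4}\le Ct^{-3/4}$. The result is

$$\bar g-P_m(g)=\sum_{j,i}a_{ji}\xi_{ji}+\epsilon,\qquad\|\epsilon\|_2\le CT^{-3/4}.\tag{12}$$

This proves the bound on the bias. The left side of (12) has $L^2$ norm $O(T^{-1/2})$ by (7), and the $\xi_{ji}$ are orthogonal. Hence

$$\mathrm{MSE}(\bar g)=\sum_{j,i}a_{ji}^2E(\xi_{ji}^2)+O(T^{-5/4}).$$

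*Step 4: variances.* Applying (10) to $u_j$ and $u_j^2$ gives

$$E(\xi_{ji}^2)=E\big[\{K_ju_j^2-(K_ju_j)^2\}(x_{j,i-1})\big]+O(i^{-1/2}).$$

By (7), every partial sum over $i$ of $E(\xi_{ji}^2)-v_j$ is therefore $O(\sqrt T)$. The sequence $a_{ji}$ is nonincreasing in $i$, so summation by parts gives

$$\Big|\sum_ia_{ji}^2\{E(\xi_{ji}^2)-v_j\}\Big|\le Ca_{j1}^2\sqrt T .$$

Finally, $a_{m1}\le1/(\eta T)$ and $a_{j-1,1}=\sum_ia_{ji}/R_j(i)\le a_{j1}(1+\log T)/\eta$. The right side of the last display is thus $O(T^{-3/2}\log^{2m}T)$, which is $O(T^{-5/4})$. ∎

### A.2 Proof of Proposition 3

Under (2), $R_j(i)=\min(pw,\,i+w-1)\ge w$. Let $U_0,U_1,\ldots$ be independent and uniform on $(0,1)$, and define

$$X_0=U_0,\qquad Y_d=\min(p,\,1+X_{d-1}),\qquad X_d=U_dY_d .$$

By induction on $d$, $I_{m-d}/w$ converges in distribution to $X_d$ as $w\to\infty$. By (1) and boundedness, $w/N_{m-d}\to c_d$, where $c_0=1$ and $c_d=E\{1/\max(Y_d,Y_d')\}$. Primes denote independent copies.

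Let $X$ have the density $\varphi=\rho/\int_0^p\rho$ on $(0,p)$, and put $Y=\min(p,1+X)$. For an independent uniform $U$, the density of $UY$ at $x\in(0,p)$ is

$$E\big[Y^{-1}1\{Y>x\}\big]=\int_{\max(x,1)}^p\frac{\varphi(y-1)}y\,dy+\frac1p\int_{p-1}^p\varphi=\varphi(x),\tag{13}$$

by the two identities for $\rho$. The second term is absent when $p=\infty$. Thus $\varphi$ is stationary for the recursion.

Two copies of the recursion driven by the same uniforms differ after $d$ steps by at most $U_1\cdots U_d$ times their initial difference. Hence $X_d$ converges in distribution to $X$, and $c_d\to E\{1/\max(Y,Y')\}$. Squaring and integrating (13) shows that this limit equals $\int\varphi^2=1/\kappa_p$.

By Proposition 1 with $\eta=1/m$, the speedup converges as $w\to\infty$ to $V^*/(m\sum_jv_jc_{m-j})$. Under the stated conditions, this tends to $\kappa_p$ as $m\to\infty$. ∎

### A.3 Lower bounds in Proposition 4

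In this subsection, $c$ denotes positive absolute constants.

*The problems.* Take the sample space $\{0,1,2\}$ and $g=\sigma$, where $\sigma(x)=1\{x\ne0\}$. For $j\ge2$, let $\Psi_j$ sample exactly within the cells $\{0\}$ and $\{1,2\}$. There are two base ladders.

- In the *constant* ladder, $P_j=(\frac12,\frac16,\frac13)$ for all $j$.
- In the *alternating* ladder, $P_j=(\frac12,\frac16,\frac13)$ for odd $j$ and $P_j=(\frac12,\frac13,\frac16)$ for even $j$.

For $2\le J\le m$, the $J$th modification of a base ladder keeps $P_1,\ldots,P_{J-1}$ and sets $P_J=\cdots=P_m\propto(1+\sigma)P_{J-1}$. Then $P_m(\sigma)$ is $1/2$ for a base ladder and $2/3$ for a modification. All these problems satisfy (3) with the bound $8/3$.

*Notation.* Fix a nonrandom design. Starting from $a_{mi}$, define recursively

$$\bar a_s=\sum_{i\in s}a_{ji},\qquad a_{j-1,k}=\sum_s\bar a_s\pi_{sk},$$

where $s$ ranges over the subchains of level $j$. Let $t_s$ be the time of the first observation of $s$. Define the mean ages

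$$\ell_s=\sum_k\pi_{sk}(t_s-t_{j-1,k}),\qquad\bar\ell_j=\sum_s\bar a_s\ell_s .$$

Since $\sum_ia_{ji}t_{ji}\ge\sum_s\bar a_st_s=\sum_ka_{j-1,k}t_{j-1,k}+\bar\ell_j$, we have

$$\sum_{j=2}^m\bar\ell_j\le T.\tag{14}$$

The label $\sigma$ takes a single value $\sigma_s$ on subchain $s$. Put

$$F_j=\sum_ia_{ji}\sigma(x_{ji}),\qquad p_s=\sum_k\pi_{sk}\sigma(x_{j-1,k}).$$

Then $F_m$ is the estimator and $E(F_1)=1/2$. For $j\ge2$, we have $F_j=\sum_s\bar a_s\sigma_s$ and $F_{j-1}=\sum_s\bar a_sp_s$. For a given base ladder, put

$$h_s=E\{p_s(1-p_s)\},\qquad H_j=\sum_s\bar a_sh_s .$$

Thus $H_j$ measures how well the reservoirs used at level $j$ represent both modes.

*Step 1: variance under the constant ladder.* Given the earlier levels, the $\sigma_s$ are independent Bernoulli variables with means $p_s$. Hence $F_j$ is a martingale, and

$$\mathrm{var}(F_m)\ge\sum_{j\ge2}\sum_s\bar a_s^2h_s .$$

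For $i\in s$, put $c_i=a_{ji}h_s$. Then $\sum_ic_i=H_j$, $\sum_ic_i^2\le\sum_s\bar a_s^2h_s$, and $\sum_iic_i\le e_j$, where $e_j=\sum_iia_{ji}$. Lemma 1 gives

$$\mathrm{var}(F_m)\ge\frac49\sum_{j\ge2}\frac{H_j^3}{e_j}.\tag{15}$$

*Step 2: bias under the alternating ladder.* Condition on the labels $\sigma_k=\sigma(x_{j-1,k})$ of level $j-1$. The variables $r_j(x_{j-1,k})$ are then independent, because each state is redrawn within its cell. Such a variable equals 1 if $\sigma_k=0$. If $\sigma_k=1$, it equals 2 or $1/2$ with probabilities $1/3$ and $2/3$, and so has mean 1 and variance $1/2$.

Put $Z=\sum_k\pi_{sk}\{r_j(x_{j-1,k})-1\}$. Subchain $s$ selects label 1 with probability $1-(1-p_s)/(1+Z)$. Since $1/2\le1+Z\le2$,

$$\frac1{1+Z}=1-Z+\frac{Z^2}{1+Z}\ge1-Z+\frac{Z^2}2 .$$

Consequently,

$$E(\sigma_s\mid\text{labels of level }j-1)\le p_s-\frac{1-p_s}4\sum_k\pi_{sk}^2\sigma_k .$$

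The ages $t_s-t_{j-1,k}$ are distinct positive integers. Applying Lemma 1 to the numbers $\pi_{sk}\sigma_k$, indexed by age, gives $\sum_k\pi_{sk}^2\sigma_k\ge4p_s^3/(9\ell_s)$. Moreover, $E\{p_s^3(1-p_s)\}\ge h_s^3$ by Jensen's inequality. Therefore

$$E(F_{j-1})-E(F_j)\ge\frac19\sum_s\frac{\bar a_sh_s^3}{\ell_s}\ge\frac{H_j^3}{9\bar\ell_j},\tag{16}$$

where the last step is Hölder's inequality.

*Step 3: the reservoirs must represent both modes.* By Steps 1 and 2, $E(F_j)\le1/2$ under either base ladder. Under its $J$th modification, the levels before $J$ have the same law as under the base ladder. At level $J$, label 1 is selected with probability

$$\frac{2p_s}{1+p_s}\le p_s+p_s(1-p_s).$$

All later density ratios equal 1, so $E(F_m)=E(F_J)\le1/2+H_J$. If $H_J<1/12$, the MSE under this modification is at least $1/144$.

For each base ladder, let $G=\{j\ge2:H_j\ge1/12\}$. It follows that either the MSE averaged over its $m-1$ modifications is at least $1/288$, or $|G|\ge(m-1)/2\ge m/4$.

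*Step 4: conclusion.* Suppose that $|G|\ge m/4$ for the alternating ladder. By (14), (16), and the Cauchy–Schwarz inequality, the absolute bias is at least $cm^2/T$. The MSE is then at least $cm^4/T^2$.

Suppose that $|G|\ge m/4$ for the constant ladder. Since $e_j\le T$, (15) gives an MSE of at least $cm/T$. For a one-processor design, $\sum_je_j\le\sum_jn_j\le T$. For a history design, a reservoir of size $R$ has mean index $(R+1)/2$ and mean age at least $(R+1)/2$. Hence $e_{j-1}\le\bar\ell_j$, and $\sum_je_j\le2T$ by (14). In these two cases, (15) and the Cauchy–Schwarz inequality give an MSE of at least $cm^2/T$.

Give prior probability $1/4$ to each base ladder, and spread probability $1/4$ uniformly over its modifications. We have shown that the prior average of the MSE is at least $c\min(1,\,m/T+m^4/T^2)$ for every nonrandom design. It is at least $c\min(1,\,m^2/T)$ for the designs in (i). The prior does not depend on the design, so both bounds extend to random designs by averaging. ∎

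### A.4 Upper bounds in Propositions 4 and 5

**Lemma 2.** Consider a stable problem and $|g|\le1$. Suppose that

$$\sum_{j=1}^{J-1}\frac1{\max(b_{j+1},\ldots,b_J)}\le\frac1{2\Lambda^2}\qquad(J=2,\ldots,m).\tag{17}$$

Then blockwise weighted resample-move has MSE at most $8\Lambda^2m/n$ and absolute bias at most $4\Lambda^2m/n$.

*Proof.* Let $\Pi_j$ be the doubly stochastic matrix that averages within the blocks of size $b_j$. Fix $J$, a probability row vector $a$, and $|f|\le1$. Put $a^{(j)}=a\Pi_J\cdots\Pi_{j+1}$ and

$$S_j=\sum_ia_i^{(j)}W_{ji}\,(Q_{j+1}\cdots Q_Jf)(x_{ji}),\qquad j=1,\ldots,J .$$

By construction, $S_j$ is a martingale with mean $P_J(f)$. Given the earlier levels, the $W_{ji}$ are fixed and the $x_{ji}$ are independent. Hence, by (3),

$$\mathrm{var}(S_J)\le\Lambda^2\sum_{j\le J}\sum_i(a_i^{(j)})^2E(W_{ji}^2).\tag{18}$$

First take $f=1$ and $a$ concentrated at $i$. Then $S_J=W_{Ji}=S_{J-1}$ for $J\ge2$, so the term $j=J$ can be omitted from (18). Multiplying a probability vector by $\Pi_l$ makes all its entries at most $1/b_l$, and further averaging cannot increase the largest entry. Therefore

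$$\sum_k(a_k^{(j)})^2\le1/\max(b_{j+1},\ldots,b_J).$$

By (17), (18), and induction on $J$, we obtain $E(W_{Ji}^2)\le2$ for all $J$ and $i$.

Next take $J=m$ and $a$ uniform, and write $\Gamma(f)=n^{-1}\sum_iW_{mi}f(x_{mi})$. Then $\Gamma(f)$ is unbiased for $P_m(f)$, with variance at most $2\Lambda^2m/n$ by (18). Since $|\hat g|\le1$ and

$$\hat g-P_m(g)=\{\Gamma(g)-P_m(g)\}+\hat g\{1-\Gamma(1)\},$$

the MSE is at most $8\Lambda^2m/n$. The same identity shows that the bias equals $E[\{\hat g-P_m(g)\}\{1-\Gamma(1)\}]$. The Cauchy–Schwarz inequality bounds its absolute value by $4\Lambda^2m/n$. ∎

*Upper bounds in Proposition 4.* The MSE never exceeds 4, so we may assume that $T$ exceeds a large multiple of $\Lambda^2m^2$. Take $b_j=n\ge2\Lambda^2m$ for all $j$. Then (17) holds and the weights within each level are equal, so the algorithm is ordinary resample-move.

For (i), take $n=\lfloor T/m\rfloor$. This is both a one-processor design and a history design, with MSE at most $16\Lambda^2m^2/T$.

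For (ii), take $n=\lfloor T/(2m)\rfloor$ and average $m$ independent runs, as with the independent islands of Vergé et al. (2015). Produce level $j$ of run $l$ at times $(l+j-2)n+1,\ldots,(l+j-1)n$. This is an unweighted design with running time at most $T$. By Lemma 2, its MSE is at most

$$8\Lambda^2/n+16\Lambda^4m^2/n^2,$$

which is of order $m/T+m^4/T^2$. ∎

*Proof of Proposition 5.* Any $d$ consecutive positive integers include a multiple of a power of 2 exceeding $d/2$. Under (4), the sum in (17) is therefore at most

$$\sum_{d=1}^{m}\frac2{bd}\le\frac{2(1+\log m)}b\le\frac1{2\Lambda^2}.$$

Also $\sum_jb_j\le bm(1+\log_2m)$, and $\max_jb_j\le bm$ is divisible by every $b_j$. Let $n$ be the largest multiple of $\max_jb_j$ not exceeding $T-\sum_jb_j$. Then $n\ge T-bm(2+\log_2m)\ge T/2$, and Lemma 2 gives the result. ∎
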